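\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}
\title{Polar Coded Computing:\\ A Short Proof of the Scaling Exponent Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study polar coded computing at a fixed rate with $n$ workers whose run-times are i.i.d.\ shifted exponentials. Fathollahi and Mondelli showed that the normalized average execution time of a suitably designed polar code is within $O(n^{-1/\mu})$ of the optimum. Here, $\mu\ge 2$ is an upper bound on the scaling exponent of the erasure channel, certified by a test function. We give a short proof of their theorem that uses only the basic properties of polar codes. One induction replaces the fractional-moment analysis on which they rely, and a single deadline replaces their integral over erasure probabilities. Like the earlier proof, ours needs the test function to be bounded away from zero locally in $(0,1)$, which holds if it is continuous. As a supplement, we show that measurability is also enough, and that with no regularity at all the constant in the original statement can fail to exist.
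\end{abstract}

\section{Introduction}

A computation spread over $n$ workers has to wait for the slowest of them, unless some of the work is redundant. In coded computing, $k$ tasks are encoded into $n$, and the result is recovered once enough of them have returned \cite{Lee}. Polar codes \cite{Arikan} are applied to this problem in \cite{BP}. In \cite{SJM}, unfinished tasks are viewed as erasures, the average execution time is written as an integral of the error probability over the binary erasure channel (BEC), and maximum distance separable (MDS) codes are shown to be optimal.

The main theorem of Fathollahi and Mondelli \cite[Theorem~1]{FM} places polar codes within $O(n^{-1/\mu})$ of this optimum after normalization. The exponent $\mu\ge2$ is certified by a test function $h$ that contracts under polarization, an approach developed in \cite{HAU,MHU}. Their proof has two layers. The outer one cuts the integral of \cite{SJM} into three ranges and estimates each separately. The inner one, imported from \cite{MHU}, counts the synthetic channels with erasure probability at most $n^{-10}$.

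The difficulty lies in the inner layer. Markov's inequality applied directly to $h$, as in \cite[Lemma~1]{PU}, divides by the value of $h$ near the endpoints and loses a power of $n$. To avoid this, Lemma~6 of \cite{MHU} transfers the contraction from $h$ to $(x(1-x))^\alpha$, with a constant defined through the roots of an auxiliary equation. Lemma~5 there turns the resulting moment bound into a count, and three parameters are then tuned to recover $\mu$; see (31)--(35) in \cite{MHU}. That argument covers all binary symmetric memoryless channels, but takes the same steps for the BEC. The multi-stage arguments of \cite{WD} and \cite[Chapter~2]{Wang} reach much smaller erasure probabilities, with more work.

In this paper, we replace both layers. Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:avg}, we prove the theorem of \cite{FM} (Theorem~\ref{thm:main}) and deduce the gap to MDS codes (Corollary~\ref{cor:gap}). The inner layer becomes one induction over all thresholds at once, with no second test function and no parameter to tune (Lemma~\ref{lem:tail}). The outer layer becomes a deadline argument involving a single BEC (Lemma~\ref{lem:deadline}). We assume that $h$ is locally bounded away from zero in $(0,1)$, a condition that the earlier proof uses implicitly.
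\item In Section~\ref{sec:meas}, which the short proof does not use, we examine this condition. It can be replaced by measurability, but it cannot simply be dropped from the statement in \cite{FM} (Proposition~\ref{prop:reg}).
\end{itemize}

Several ingredients are known. Comparing a polarization step with squaring or doubling goes back to \cite{AT}. The passage from unpolarized channels to good channels via the mean is as in \cite[Lemma~1]{PU}. Restarting exponential clocks at a deadline is standard in the study of stragglers, see e.g.\ \cite{AS}. The step that is new, to our knowledge, is the induction in Lemma~\ref{lem:tail}.

\section{Preliminaries}

\subsection{Computing Model}

We use the model of \cite{SJM,FM}. Each of $n$ workers receives one coordinate of an $(n,k)$ linear code, and worker $j$ finishes at time
\begin{equation}\label{eq:model}
T_j=\frac1k+\frac{X_j}{\mu_{\rm s}k}.
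\end{equation}
The $X_j$ are independent exponential random variables of mean $1$, and $\mu_{\rm s}>0$ is the straggling parameter. The execution time $T$ is the first time at which the finished workers form a decodable set, and $T_{\rm avg}\triangleq\mathbb E[T]$. The set of all workers is decodable. We write $P_e(\epsilon,n)$ for the probability that the surviving coordinates are not decodable when each is erased independently with probability $\epsilon$.

\subsection{Channel Polarization}

Let $n=2^m$. Polarizing a BEC$(\epsilon)$ for $m$ steps produces $n$ synthetic BECs \cite{Arikan}. Their erasure probabilities $Z_m^{(1)},\dots,Z_m^{(n)}$ are the endpoints of the $n$ equally likely paths of the process
\begin{equation}\label{eq:Z}
Z_0=\epsilon,\qquad
Z_m=\begin{cases}Z_{m-1}^2,&\text{w.p. }1/2,\\ 2Z_{m-1}-Z_{m-1}^2,&\text{w.p. }1/2.\end{cases}
\end{equation}
The two branches average to $Z_{m-1}$, so $\mathbb E[Z_m]=\epsilon$.

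The $(n,k)$ polar code designed for the BEC$(\epsilon)$ uses a set $\mathcal I$ of $k$ indices with the smallest $Z_m^{(i)}$. Successive cancellation decoding fails only if one of these synthetic channels erases. Hence, for this or any stronger decoder \cite[Proposition~2]{Arikan},
\begin{equation}\label{eq:union}
P_e(\epsilon,n)\le\sum_{i\in\mathcal I}Z_m^{(i)}.
\end{equation}
We use no facts about polar codes other than \eqref{eq:Z} and \eqref{eq:union}.

\subsection{Scaling Exponent}\label{sec:scal}

\begin{definition}[Certificate]\label{def:cert}
A \emph{certificate} for $\mu$ is a function $h:[0,1]\to[0,1]$ that vanishes exactly at $0$ and $1$ and satisfies
\begin{equation}\label{eq:cert}
\sup_{x\in(0,1)}\frac{h(x^2)+h(2x-x^2)}{2h(x)}<2^{-1/\mu}.
\end{equation}
It is \emph{regular} if it is bounded away from zero on every compact subset of $(0,1)$.
\end{definition}

In \cite{FM}, $\mu$ is called an upper bound on the scaling exponent of the BEC if it has a certificate. Continuous certificates are regular, including the one in \cite{MHU} that gives $\mu=3.639$. Regularity is not stated in \cite{FM,MHU}, but it is used there; see Section~\ref{sec:meas}.

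Let $h$ be a regular certificate for $\mu\ge2$. Since $0.7<2^{-1/2}\le 2^{-1/\mu}$, we can fix an upper bound $\lambda$ on the supremum in \eqref{eq:cert} with
\[
0.7\le\lambda<2^{-1/\mu}.
\]
By \eqref{eq:Z}, $\mathbb E[h(Z_m)]\le\lambda^mh(\epsilon)\le\lambda^m$. Set $J\triangleq[2^{-16},1-2^{-16}]$ and $A\triangleq1/\inf_Jh\in[1,\infty)$. Markov's inequality gives
\begin{equation}\label{eq:middle}
\mathbb P(Z_m\in J)\le A\lambda^m\quad\text{for all }m\ge0,\ \epsilon\in[0,1].
\end{equation}
This is the only use of $h$ in the proof.

\section{Bounding the Average Execution Time}\label{sec:avg}

We first extend \eqref{eq:middle} from the fixed interval $J$ to intervals that reach arbitrarily close to $0$ and $1$. The price is only the squared logarithm of the threshold.

\begin{lemma}[Unpolarized channels]\label{lem:tail}
Suppose that \eqref{eq:middle} holds with $A\ge1$ and $\lambda\ge0.7$. Then, for all $m\ge0$, $\epsilon\in[0,1]$ and real $L\ge1$,
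\[
u_m(L)\triangleq\mathbb P\big(2^{-L}<Z_m<1-2^{-L}\big)\le AL^2\lambda^m.
\]
\end{lemma}

\begin{IEEEproof}
We use induction on $m$, for all $L$ simultaneously. The claim is trivial for $m=0$, and it follows from \eqref{eq:middle} for $L\le16$. So let $m\ge1$ and $L>16$.

Put $Y_m\triangleq\min(Z_m,1-Z_m)$, so that $u_m(L)=\mathbb P(Y_m>2^{-L})$. The process $1-Z_m$ also obeys the recursion \eqref{eq:Z}, with the branches exchanged. Thus, given $Z_{m-1}$, one branch has $Y_m\le Y_{m-1}^2$ and the other has $Y_m\le2Y_{m-1}$. It follows that
\begin{align*}
u_m(L)&\le\tfrac12\,u_{m-1}(L/2)+\tfrac12\,u_{m-1}(L+1)\\
&\le AL^2\lambda^{m-1}\cdot\tfrac12\Big(\tfrac14+\big(\tfrac{17}{16}\big)^2\Big).
\end{align*}
The last factor equals $353/512<0.7\le\lambda$.
\end{IEEEproof}

Next, we bound the execution time by the error probability over one BEC. We try to decode at a deadline and, if this fails, we wait for all the workers.

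\begin{lemma}[One deadline]\label{lem:deadline}
In the model \eqref{eq:model}, for every $(n,k)$ linear code and every $\epsilon\in(0,1)$,
\[
T_{\rm avg}\le\frac1k+\frac1{\mu_{\rm s}k}\big(-\ln\epsilon+nP_e(\epsilon,n)\big).
\]
\end{lemma}

\begin{IEEEproof}
Let $t=-\ln\epsilon$. The set of late workers $S=\{j:X_j>t\}$ contains each $j$ independently with probability $\epsilon$. So the event $E$ that its complement is not decodable has probability $P_e(\epsilon,n)$, and
\[
\mu_{\rm s}(kT-1)\le t+\mathbf 1_E\sum_{j\in S}(X_j-t).
\]
The event $E$ is determined by $S$. Given $S$, each of the at most $n$ summands has mean $1$, by memorylessness. Taking expectations proves the claim.
\end{IEEEproof}

The theorem now follows by counting. It is stated in \cite{FM} for one particular positive constant $c_1$, and we obtain it for all of them.

\begin{theorem}[$T_{\rm avg}$ for polar codes, cf.\ Theorem~1 in \cite{FM}]\label{thm:main}
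Suppose that $\mu\ge2$ has a regular certificate, and fix $R\in(0,1)$ and $c_1>0$. Let $T_{\rm avg}^{\rm polar}(n,R)$ be the average execution time, in the model \eqref{eq:model}, of the polar code of length $n$ and rate $R=k/n$ designed for the BEC$(\epsilon^*)$, where
\[
\epsilon^*=1-R-c_1n^{-1/\mu}.
\]
Then, with $c=1+2c_1/(1-R)$ and for all sufficiently large $n$,
\begin{equation}\label{eq:main}
T_{\rm avg}^{\rm polar}(n,R)\le\frac1{nR}+\frac{-\ln(1-R)+c\,n^{-1/\mu}}{\mu_{\rm s}nR}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $\tau=n^{-10}=2^{-10m}$. As $\mathbf 1\{z\ge1-\tau\}\le z+\tau$ on $[0,1]$, we have $\mathbb P(Z_m\ge1-\tau)\le\epsilon+\tau$. Adding Lemma~\ref{lem:tail} with $L=10m$ gives, for every $\epsilon$ and $m\ge1$,
\begin{equation}\label{eq:count}
\mathbb P(Z_m>\tau)\le\epsilon+\Delta_m,\qquad\Delta_m\triangleq100Am^2\lambda^m+\tau.
\end{equation}
Since $\lambda<2^{-1/\mu}$, we have $\Delta_m=o(n^{-1/\mu})$. Take $n$ so large that $\Delta_m\le c_1n^{-1/\mu}\le(1-R)/2$. For $\epsilon=\epsilon^*$, \eqref{eq:count} then gives $\mathbb P(Z_m\le\tau)\ge R$.

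Hence the $nR$ best synthetic channels have erasure probability at most $\tau$, and \eqref{eq:union} yields $nP_e(\epsilon^*,n)\le n^{-8}\le n^{-1/\mu}$. Moreover, as $\epsilon^*\ge(1-R)/2$,
\[
\ln\frac{1-R}{\epsilon^*}=\ln\Big(1+\frac{c_1n^{-1/\mu}}{\epsilon^*}\Big)\le\frac{2c_1}{1-R}\,n^{-1/\mu}.
\]
Inserting these two bounds in Lemma~\ref{lem:deadline} proves \eqref{eq:main}.
\end{IEEEproof}

The comparison with MDS codes goes as in \cite{FM}.

\begin{cor}[Gap to MDS codes]\label{cor:gap}
In the setting of Theorem~\ref{thm:main}, let $T_{\rm avg}^{\rm MDS}(n,R)$ be the average execution time of an $(n,nR)$ MDS code. Then
\[
nT_{\rm avg}^{\rm polar}(n,R)-nT_{\rm avg}^{\rm MDS}(n,R)\le\frac{c+(1-R)^{-1}}{\mu_{\rm s}R}\,n^{-1/\mu}.
\]
\end{cor}

\begin{IEEEproof}
An MDS code finishes with the $k$-th fastest worker. The $k$-th smallest of the $X_j$ has mean
\[
\sum_{i=n-k+1}^n\frac1i\ \ge\ \ln\frac n{n-k}-\frac1{n-k}.
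\]
Use \eqref{eq:model} with $k=nR$, subtract from \eqref{eq:main}, and note that $1/n\le n^{-1/\mu}$.
\end{IEEEproof}

The strict inequality in \eqref{eq:cert} serves only to absorb the factor $m^2$ in \eqref{eq:count}. If equality is allowed, the same proof, with $\lambda=2^{-1/\mu}$ and $\epsilon^*=1-R-\Delta_m$, gives the gap $O(n^{-1/\mu}\log^2n)$.

\section{Extension to Measurable Certificates}\label{sec:meas}

We now explain why regularity costs nothing relative to \cite{FM}. The earlier proof needs the constant $c_3$ in (27) of \cite{MHU} to be finite. That constant is the supremum of $(x(1-x))^\alpha/h(x)$ over an inner interval, so $h$ has to be bounded away from zero there. A positive lower bound on $[1/4,3/4]$ already implies regularity. Indeed, $2h(x)\ge\max\{h(x^2),h(2x-x^2)\}$, and each point of a compact subset of $(0,1)$ can be moved into $[1/4,3/4]$ by a bounded number of steps of \eqref{eq:Z}.

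In the statement of \cite[Theorem~1]{FM}, $c_1$ is by definition a constant such that
\begin{equation}\label{eq:c1}
\mathbb P(Z_m\le n^{-10})\ge1-\epsilon-c_1n^{-1/\mu}\quad\text{for all }m,\epsilon.
\end{equation}
Whenever such a constant exists, the second paragraph of the proof of Theorem~\ref{thm:main} gives \eqref{eq:main}, whatever $h$ may be. For a regular certificate, \eqref{eq:count} shows that $c_1=\sup_{m\ge1}2^{m/\mu}\Delta_m$ is one. The next result, proved in the appendix, deals with other certificates.

\begin{prop}[Role of regularity]\label{prop:reg}
\emph{(i)} If $\mu\ge2$ has a Lebesgue measurable certificate, regular or not, then a constant as in \eqref{eq:c1} exists, and the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:gap} hold.
\emph{(ii)} Assuming the axiom of choice, $\mu=2$ has a certificate. However, no constant satisfies \eqref{eq:c1} for $\mu=2$.
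\end{prop}

Thus, the statement in \cite{FM} has to be read with some regularity assumption on $h$.

\section{Conclusion}

For $\mu\ge2$ with a regular certificate, the $O(n^{-1/\mu})$ bound for polar coded computing follows from an induction and a deadline. The induction works because halving $L$ divides $L^2$ by four, while adding one to a large $L$ hardly changes it. The two branches therefore average to a factor close to $5/8$, which is below $2^{-1/\mu}$ for every $\mu\ge2$. We have not addressed the large-kernel extension in \cite{FM}, or the improved rates conjectured there.

\appendix

Nothing in this appendix is used in Section~\ref{sec:avg}. We write $f_0(z)=z^2$ and $f_1(z)=2z-z^2$. Both are increasing bijections of $[0,1]$.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:reg}(i)]
Fix $\lambda$ as in Section~\ref{sec:scal}. It suffices to prove \eqref{eq:middle} with some $A\ge1$ and some $\lambda'\in(\lambda,2^{-1/\mu})$ in place of $\lambda$.

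Let $F$ be a composition of $m$ maps from $\{f_0,f_1\}$, and put $D=F'\circ F^{-1}$ on $(0,1)$. Then $0<D\le n$. Moreover, $D$ is concave; this is a form of the classical fact that order statistics inherit log-concavity. To check it, start from $D=1$ for $m=0$. Replacing $F$ by $f_0\circ F$ replaces $D(y)$ by $2rD(r)$, where $r=\sqrt y$. Its derivative in $y$ is $D(r)/r+D'(r)$, which is non-increasing when $D$ is concave and positive. The case of $f_1$ follows by the reflection $y\mapsto1-y$.

Let $d=\sup D\le n$ and $\delta=2^{-16}$. By concavity, $\delta d\le D\le d$ on $J$, so the interval $F^{-1}(J)$ has length at most $1/(\delta d)$. If $F(\epsilon)\in J$, then $|x-\epsilon|+1/n\le2/(\delta d)$ for all $x\in F^{-1}(J)$. Therefore
\[
\int_0^1\frac{h(F(x))\,{\rm d}x}{|x-\epsilon|+1/n}\ge\frac{\delta d}2\int_J\frac{h(y)}{D(y)}\,{\rm d}y\ge\frac\delta2\int_Jh\triangleq\kappa>0.
\]
For each $x$, the average of $h(F(x))$ over the $n$ compositions is at most $\lambda^m$. Averaging thus gives
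\[
\kappa\,\mathbb P(Z_m\in J)\le\int_0^1\frac{\lambda^m\,{\rm d}x}{|x-\epsilon|+1/n}\le2\lambda^m\ln(1+n).
\]
The factor $\ln(1+n)\le m+1$ is absorbed by any $\lambda'>\lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:reg}(ii)]
Let $p(z)=z(1-z)$. Direct calculation gives
\begin{equation}\label{eq:p}
\begin{split}
p(f_0(z))&=p(z)\,\big(2z-p(z)\big),\\
p(f_1(z))&=p(z)\,\big(2(1-z)-p(z)\big).
\end{split}
\end{equation}

\emph{No constant exists.} The two factors in \eqref{eq:p} average to $1-p(z)\ge3/4$. For $\epsilon=1/2$, this gives $\mathbb E[p(Z_m)]\ge(3/4)^m/4$, cf.\ \cite{HAU}. For this $\epsilon$, the variables $Z_m$ and $1-Z_m$ have the same law, so \eqref{eq:c1} with $\mu=2$ would give $\mathbb E[p(Z_m)]\le n^{-10}+2c_12^{-m/2}$. This is impossible for large $m$, since $2^{-1/2}<3/4$.

\emph{Few paths share an endpoint.} As in \cite{Monsky}, we use the standard fact that the $2$-adic valuation extends to the reals. That is, there is a map $v:\mathbb R\to\mathbb R\cup\{\infty\}$, infinite only at $0$, with $v(2)=1$, $v(ab)=v(a)+v(b)$ and $v(a+b)\ge\min\{v(a),v(b)\}$. Put $s(z)=v(p(z))$. If $s(z)\ge1$, then $v(z)\ge0$, and \eqref{eq:p} gives
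\begin{equation}\label{eq:grow}
s(f_0(z))\ge s(z)+1,\qquad s(f_1(z))\ge s(z)+1.
\end{equation}

Suppose that two distinct paths of length $m$ lead from $x\in(0,1)$ to $y$, and let $j+1$ be the last step at which they use different maps. By injectivity, they are at the same point after this step. So their positions $a,b$ after $j$ steps, suitably ordered, satisfy $f_0(a)=f_1(b)$, that is,
\begin{equation}\label{eq:merge}
(a-b)^2=2b(1-a).
\end{equation}
Both $a$ and $b$ are values at $x$ of integer polynomials of degree $q=2^j$, with leading coefficient $\pm1$ and all other coefficients even. Hence $v(a-b)\ge1+q\min\{v(x),0\}$. If $v(x)<0$, then $v(b)=v(1-a)=qv(x)$, and this contradicts \eqref{eq:merge}. So $v(x)\ge0$, whence $v(a)\ge0$ and $v(a-b)\ge1$. Now \eqref{eq:merge} gives $v(b(1-a))\ge1$. As $p(a)=b(1-a)+(a-b)(1-a)$, we get $s(a)\ge1$, and \eqref{eq:grow} yields $m-j<s(y)$.

Any two such paths therefore differ within their last $\lfloor|s(y)|\rfloor$ steps. So there are at most $C_y\triangleq2^{|s(y)|}$ of them, for every $x$ and $m$.

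\emph{The certificate.} For $x,y\in(0,1)$, define
\[
G_y(x)=\frac1{4C_y}\sum_{m\ge0}(3/2)^m\,\mathbb P(Z_m=y\mid Z_0=x).
\]
By the previous step, $G_y\le\frac14\sum_m(3/4)^m=1$. Also $G_y(y)>0$, and conditioning on the first step gives
\[
\tfrac12\big(G_y(f_0(x))+G_y(f_1(x))\big)\le\tfrac23\,G_y(x).
\]
The graph on $(0,1)$ that joins each $x$ to $f_0(x)$ and $f_1(x)$ has countable connected components. Choose an enumeration $y_1,y_2,\dots$ of each component, and set $h=\sum_{i\ge1}2^{-i}G_{y_i}$ on it. Finally, set $h(0)=h(1)=0$. Then $0<h\le1$ on $(0,1)$, and the supremum in \eqref{eq:cert} is at most $2/3<2^{-1/2}$.
\end{IEEEproof}

\end{document}
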